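# Ridge Regression Determines Which Covariate Shifts Are Hard for Every Isotropic Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a covariate shift helps or hurts is usually decided one solvable model at a time. Tripuraneni, Adlam and Pennington suggested that hardness can be a property of the shift itself, and gave a sufficient condition within random feature regression. We give a necessary and sufficient condition for optimal learning of general isotropic tasks. Consider high-dimensional Gaussian covariates of equal scale. One test covariance has no larger Bayes error than another, for every regular rotation-invariant prior on the labeling rule, every bounded loss and every sample size, if and only if it has no larger error in optimally tuned linear ridge regression. The comparison holds up to a vanishing additive term and a factor $1+\epsilon$ in the sample size. It applies to deep network targets of arbitrary widths, with no relation assumed between sample size and dimension. We also prove that in-distribution and out-of-distribution learning curves have the same plateaus, and that a shift costs only a dimension-free factor in sample size. The proofs combine an information-theoretic stability argument with a theorem from the interpolation theory of Hilbert spaces.

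## 1 Introduction

A change in the input distribution often affects very different predictors in similar ways (Miller et al., 2021). This suggests that some shifts are intrinsically hard and others intrinsically easy. A theory of covariate shift should say which are which, without first fixing an architecture, a target function and a sample size.

Tripuraneni, Adlam and Pennington (2021), referred to below as TAP, introduced a partial order for this purpose. They call one Gaussian test distribution easier than another if the ratio of their variances along a training eigendirection increases with the training eigenvalue. At equal scale and small label noise, they proved that this order controls the error of random feature regression.

Their proof inspects an exact formula for the error. It therefore requires a linear target, squared loss, and a sample size proportional to the dimension. Two questions remain. Does any such order survive for nonlinear targets whose features must be learned? If so, what is the order exactly?

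We answer both questions for the Bayes error, the smallest error attainable by any learning algorithm. We keep the Gaussian covariates of TAP and their assumption that the target has no preferred orientation. Apart from mild regularity, the target is otherwise arbitrary. With training covariance $\Sigma$, a test covariance $\Sigma_1^*$ is easier than $\Sigma_2^*$ for all such tasks exactly when

$$
\operatorname{tr}\big[\Sigma_1^*(\Sigma+\kappa I)^{-1}\big]\le \operatorname{tr}\big[\Sigma_2^*(\Sigma+\kappa I)^{-1}\big]\qquad\text{for all }\kappa>0,
$$

in an asymptotic sense made precise below. These traces determine the errors of optimally tuned ridge regression. Thus, if any isotropic task ranks two shifts in a given way, some linear task does too.

### 1.1 Summary of contributions

Sec. 2 gives the setup, Sec. 3 treats linear regression, and Sec. 4 defines the order. We then:

1. Prove that the order is necessary and sufficient for comparing Bayes errors across all isotropic tasks, losses and sample sizes (Thm. 5.1).
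2. Deduce that a test covariance whose spectrum is majorized by the training spectrum never helps, whatever its eigenvectors. For atomic training spectra, we also rank individual test points (Sec. 5.2).
3. Prove that progress on the training distribution and progress on the test distribution control each other, with a modulus that is uniform over tasks (Thm. 5.2).
4. Prove that $O(m)$ training samples are as useful as $m$ samples from the test distribution, up to any fixed tolerance, although the two distributions are typically asymptotically singular (Thm. 5.3).

### 1.2 Related work

The closest work is TAP. Their Prop. 6.1 shows that optimally regularized, infinitely wide random features respect their order on linear targets. Canatar et al. (2021) study shifts in kernel regression by the replica method. Patil et al. (2024) analyze optimal ridge regularization under shift. Mallinar et al. (2024) classify shifts as beneficial or malignant for the minimum-norm linear interpolator. LeJeune et al. (2022) obtain monotone relations between in-distribution and out-of-distribution risks for regularized linear models. All of these rest on risk formulas or bounds for a particular model.

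General transfer bounds usually assume control of a density ratio (Ma et al., 2023). Kalavasis et al. (2024) relax this for low-degree polynomials, but their bounds still involve density ratios. For the shifts considered here, such ratios are typically exponential in the dimension.

Bayes errors for network targets have been derived in particular scaling regimes, in part by heuristic methods (Cui et al., 2023; Maillard et al., 2024; Barbier et al., 2025). We compare Bayes errors without computing them.

Several of our tools are classical. Comparing experiments by simulation goes back to Blackwell (1953). The chain-rule argument in Lem. C.2 is of the kind used by Haussler et al. (1994), Montanari (2008), and Xu and Raginsky (2022). App. B uses Schoenberg's (1942) expansion and the high-dimensional correspondence between spherical harmonics and Hermite polynomials (see Ghorbani et al., 2021). The matrix step uses a theorem of Ameur (2003), which is closely related to Löwner's (1934) theory of operator monotone functions.

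## 2 Preliminaries

### 2.1 Problem setup and notation

Let $d$ be the input dimension and write $\overline{\operatorname{tr}}=\operatorname{tr}/d$. For a positive semidefinite matrix $S$, let $\mathcal N_S=\mathcal N(0,S/d)$. The symbol $\preceq$ denotes the semidefinite order.

A *task* consists of a random parameter $\theta$ and a jointly measurable conditional density $p_\theta(y\mid u)$ for the label $y\in\mathcal Y$ at input $u\in\mathbb R^d$. Densities are taken with respect to a probability measure $\pi$ on $\mathcal Y$, and all spaces are standard Borel.

Training inputs are drawn from $\mathcal N_\Sigma$ and the test input from $\mathcal N_{\Sigma^*}$, independently of each other and of $\theta$. Given $\theta$ and the inputs, the labels are drawn independently from $p_\theta$.

For a loss $\ell$ and real $m\ge0$, the *Bayes error* is

$$
\mathcal E_{\Sigma^*}(m)=\inf_{\hat a}\ \mathbb E\,\ell\big(\hat a(D,u),y\big).
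$$

Here $D$ contains $\lfloor m\rfloor$ training pairs, $(u,y)$ is the test pair, and the infimum is over all learning rules. The optimal rule uses only the posterior of $\theta$, so it needs no knowledge of the shift. The in-distribution error is $\mathcal E_\Sigma(m)$. We write $m=\infty$ when $\theta$ is revealed.

### 2.2 Assumptions

Let $(\lambda_i,\mathbf v_i)$ be the eigenpairs of $\Sigma$, and let $r_i=\mathbf v_i^\top\Sigma^*\mathbf v_i$.

**Assumption 1.** For a constant $C_0$, we have $C_0^{-1}I\preceq\Sigma\preceq C_0I$, $\ 0\preceq\Sigma^*\preceq C_0I$, and $\overline{\operatorname{tr}}\,\Sigma=\overline{\operatorname{tr}}\,\Sigma^*=1$. The measures $\frac1d\sum_i\delta_{(\lambda_i,r_i)}$ converge weakly to a measure $\mu$.

The limit $\mu$ is the limiting joint spectral distribution (LJSD) of TAP. The two covariances need not commute. Write $\mu_{\rm train}$ for the law of $\lambda$ under $\mu$, and $\mu_\emptyset$ for the LJSD when $\Sigma^*=\Sigma$. The probability measure

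$$
\nu(A)=\mathbb E_\mu\big[r\,\mathbf 1\{\lambda\in A\}\big]
$$

records how the test variance is distributed over the training spectrum.

**Assumption 2.** There are a constant $K\ge1$ and a continuous nondecreasing function $\omega$ with $\omega(0)=0$, both independent of $d$, such that:

- **(a) Isotropy.** For every orthogonal $O$, the processes $u\mapsto p_\theta(\cdot\mid u)$ and $u\mapsto p_\theta(\cdot\mid Ou)$ have the same finite-dimensional distributions.
- **(b) Continuity.** $\mathbb E\int|p_\theta(y\mid u)-p_\theta(y\mid u')|\,\pi(dy)\le\omega(|u-u'|)$ whenever $|u|,|u'|\in[1/2,2]$.
- **(c) Finite information per label.** $\mathbb E\int p_\theta(y\mid u)^3\,\pi(dy)\le K(1+|u|^4)$ for all $u$.

Condition (c) is automatic for a fixed finite label set with uniform $\pi$.

A loss is *bounded* if it takes values in $[0,1]$ and has a countable set of actions. It is *admissible* if it is bounded, or if it is the squared loss and $\mathbb E\int y^4p_\theta(y\mid u)\,\pi(dy)\le K(1+|u|^4)$. The task and the loss may depend on $d$.

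### 2.3 A family of deep network tasks

Let $f_\theta(u)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1u))$ be a scalar network of fixed depth with Lipschitz activation $\sigma$. The weights are independent centered Gaussians, with variance $1$ in the first layer and inverse fan-in afterwards. The widths may depend on $d$ in any way.

Rotation invariance of $W_1$ gives isotropy. Induction over the layers gives

$$
\mathbb E\big(f_\theta(u)-f_\theta(u')\big)^2\le C|u-u'|^2,\qquad \mathbb E f_\theta(u)^4\le C(1+|u|^4),
$$

with $C$ independent of the widths.

Let $y=f_\theta(u)+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma_\varepsilon^2)$ and $\sigma_\varepsilon>0$. The first bound gives (b). If $\pi$ is the Cauchy law, then $p_\theta(y\mid u)\le C'(1+y^2)$, so the second bound gives (c). The labels $\operatorname{sign}(y)$ also satisfy Assumption 2.

The same reasoning applies to any isotropic random function with these two bounds. Examples include Lipschitz multi-index models and Gaussian processes with smooth isotropic kernels of at most quadratic growth.

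## 3 Motivating example: linear regression

Let $y=\theta^\top u+\varepsilon$ with $\theta\sim\mathcal N(0,I_d)$, under squared loss. The Bayes rule is optimally tuned ridge regression. Its error is known; compare TAP (Prop. 6.1) and Patil et al. (2024).

**Proposition 3.1.** Under Assumption 1, if $d/m\to\phi\in(0,\infty)$, then

$$
\mathcal E_{\Sigma^*}(m)\to\sigma_\varepsilon^2+\int\frac{\kappa}{\lambda+\kappa}\,\nu(d\lambda),
\qquad\text{where}\quad
\frac1\phi=\frac{\sigma_\varepsilon^2}{\kappa}+\int\frac{\lambda}{\lambda+\kappa}\,\mu_{\rm train}(d\lambda).
$$

The map $\phi\mapsto\kappa$ is an increasing homeomorphism of $(0,\infty)$.

*Proof.* Let $\hat\Sigma=\frac dm\sum_iu_iu_i^\top$ and $\gamma=\sigma_\varepsilon^2d/m$. The posterior covariance of $\theta$ is $\gamma(\hat\Sigma+\gamma I)^{-1}$. The deterministic equivalent of the resolvent (Rubio and Mestre, 2011) states that, for deterministic $A$ of bounded norm,

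$$
\overline{\operatorname{tr}}\big[A\,\gamma(\hat\Sigma+\gamma I)^{-1}\big]-\overline{\operatorname{tr}}\big[A\,\kappa(\Sigma+\kappa I)^{-1}\big]\to0
$$

almost surely, with $\kappa$ as above. Take $A=\Sigma^*$ and use bounded convergence. The right side of the equation for $1/\phi$ decreases continuously from $\infty$ to $0$ as $\kappa$ increases. ∎

## 4 Definition of shift strength

Any order that is valid for all tasks must be valid for the tasks of Sec. 3. We impose this requirement and nothing else.

**Definition 4.1.** Let $\mu_1,\mu_2$ be LJSDs with the same training marginal. We say that $\mu_1$ is *easier* than $\mu_2$ in the *ridge order*, written $\mu_1\le_{\rm r}\mu_2$, if

$$
\int\frac{\nu_1(d\lambda)}{\lambda+\kappa}\le\int\frac{\nu_2(d\lambda)}{\lambda+\kappa}\qquad\text{for all }\kappa>0.
$$

Stieltjes transforms determine measures, so this is a partial order on the measures $\nu$.

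**Proposition 4.1.** Under Assumption 1, each of the following implies $\mu_1\le_{\rm r}\mu_2$.

1. The density $d\nu_1/d\nu_2$ exists and is nondecreasing. This is the order of TAP at equal scale.
2. $\int g\,d\nu_1\ge\int g\,d\nu_2$ for every nondecreasing concave $g$.
3. $\mu_1=\mu_\emptyset$, and the spectrum of $\Sigma_2^*$ is majorized by that of $\Sigma$.

*Proof.* The function $-1/(\lambda+\kappa)$ is increasing and concave, which proves case 2. In case 1, $\nu_1$ stochastically dominates $\nu_2$.

In case 3, sum the overlaps $r_i$ over the top $j$ eigendirections of $\Sigma$. By Ky Fan's maximum principle, this sum is at most the sum of the top $j$ eigenvalues of $\Sigma_2^*$, and hence of $\Sigma$. Again $\nu_1$ stochastically dominates $\nu_2$. ∎

**Example 4.1.** TAP (Sec. 7.1.1) consider four shifts with training eigenvalues proportional to $(0.6,0.24,0.12,0.04)$. The corresponding weights are

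$$
\begin{aligned}
\nu_1&=(.04,.12,.24,.6),&\nu_2&=(.04,.12,.6,.24),\\
\nu_3&=(.24,.04,.12,.6),&\nu_4&=(.6,.24,.12,.04).
\end{aligned}
$$

Their order compares two of the six pairs. Stochastic dominance gives $\mu_4\le_{\rm r}\mu_2\le_{\rm r}\mu_1$ and $\mu_4\le_{\rm r}\mu_3\le_{\rm r}\mu_1$, so the ridge order compares five.

The means of both $\lambda$ and $1/\lambda$ are larger under $\nu_3$ than under $\nu_2$. Letting $\kappa\to\infty$ and $\kappa\to0$ shows that $\mu_2$ and $\mu_3$ are incomparable. This is the pair whose error curves TAP found to cross.

## 5 Covariate shift in Bayes-optimal learning

### 5.1 Main results

**Theorem 5.1.** Let $(\Sigma,\Sigma_1^*)$ and $(\Sigma,\Sigma_2^*)$ satisfy Assumption 1, with LJSDs $\mu_1$ and $\mu_2$. The following are equivalent.

1. $\mu_1\le_{\rm r}\mu_2$.
2. For every sequence of tasks satisfying Assumption 2, every admissible loss, every sequence of sample sizes $m=m(d)$, and every $\epsilon>0$,

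$$
\limsup_{d\to\infty}\Big[\mathcal E_{\Sigma_1^*}\big((1+\epsilon)m\big)-\mathcal E_{\Sigma_2^*}(m)\Big]\le0.
$$

There is no restriction on the growth of $m$, and the errors need not converge. The proof, in App. D, converts the first prediction problem into the second in four steps.

- **Perturbation.** Changing the training covariance on a small fraction of directions changes few labels. Correcting those labels carries little information. Such information is worth less than $\epsilon m$ fresh samples, even for prediction on the test distribution.
- **Concentration.** After rounding the spectrum, symmetry lets us move all the test variance into a thin block of coordinates.
- **Hiding.** A learner can ignore any positive semidefinite part of the training covariance. The ignored part acts as input noise, and its effect on an isotropic task depends asymptotically only on its trace.
- **Rotation.** By Ameur's theorem, the ridge order guarantees that hiding and rotating inside the thin block take the first problem to the second.

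The hidden part need not commute with $\Sigma$. This is why the relevant test functions are $\lambda/(\lambda+\kappa)$, which generate the operator monotone functions, rather than all increasing functions.

The comparison is uniform over tasks and sample sizes. Moreover, the factor $1+\epsilon$ can be dropped outside a small exceptional set.

**Corollary 5.1.** For every $\epsilon\in(0,1)$ there are $d_0$ and $\gamma>0$, depending only on $\epsilon,C_0,K,\omega$, with the following property. Suppose that $d\ge d_0$, that the covariances satisfy the norm and trace conditions of Assumption 1, and that

$$
\overline{\operatorname{tr}}\big[(\Sigma_1^*-\Sigma_2^*)(\Sigma+\kappa I)^{-1}\big]\le\gamma\qquad\text{for all }\kappa>0.
$$

Then, for every task satisfying Assumption 2 and every bounded loss,

$$
\mathcal E_{\Sigma_1^*}\big((1+\epsilon)m\big)\le\mathcal E_{\Sigma_2^*}(m)+\epsilon\quad\text{for all }m,
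$$

and

$$
\int_0^\infty\mathbf 1\big\{\mathcal E_{\Sigma_1^*}(m)>\mathcal E_{\Sigma_2^*}(m)+\epsilon\big\}\,\frac{dm}m\le\epsilon .
$$

### 5.2 Hard shifts and hard test points

Taking one of the two test covariances to be $\Sigma$ characterizes the shifts that never hurt and those that never help. By Prop. 4.1, rotating $\Sigma$, averaging its rotations, or replacing it by the identity cannot help any isotropic task.

For atomic spectra, such as the diatomic family of TAP, regularized Mahalanobis distances rank individual test points. The test inputs then need not be Gaussian. Let $e_m(w)$ be the Bayes error at a fixed input $w$.

**Corollary 5.2.** Let $\Sigma$ be as in Assumption 1, and suppose each of its eigenvalues has multiplicity at least $cd$ for a fixed $c>0$. Let $w_1,w_2$ be unit vectors with

$$
w_1^\top(\Sigma+\kappa I)^{-1}w_1\le w_2^\top(\Sigma+\kappa I)^{-1}w_2\qquad\text{for all }\kappa>0.
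$$

Under Assumption 2, for every bounded loss, every $m=m(d)$ and every $\epsilon>0$, we have $e_{(1+\epsilon)m}(w_1)\le e_m(w_2)+o(1)$.

### 5.3 Trends between in-distribution and out-of-distribution error

The next two results require no ordering of the shift.

**Theorem 5.2.** Suppose Assumptions 1 and 2 hold and the squared loss is admissible. There is a nondecreasing function $\Xi$, depending only on $C_0,K,\omega$, with $\Xi(t)\to0$ as $t\to0$, such that for all sequences $m\le m'\le\infty$ the squared errors satisfy

$$
\limsup_{d\to\infty}\big[\mathcal E_{\Sigma^*}(m)-\mathcal E_{\Sigma^*}(m')\big]\le\Xi\Big(\limsup_{d\to\infty}\big[\mathcal E_\Sigma(m)-\mathcal E_\Sigma(m')\big]\Big).
$$

If $\Sigma^*\succeq C_0^{-1}I$, the same holds with the two test covariances exchanged.

In the latter case the two learning curves are flat on the same ranges and drop at the same thresholds. Taking $m'=\infty$ shows that a task learned in distribution is also learned out of distribution. The relation is monotone, but we do not claim that it is linear.

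### 5.4 The cost of a shift is dimension-free

Let $\mathcal E^{\rm oracle}_{\Sigma^*}(m)$ be the Bayes error when the training inputs are also drawn from $\mathcal N_{\Sigma^*}$.

**Theorem 5.3.** Under Assumptions 1 and 2, for every $\epsilon>0$ there is $A=A(\epsilon,C_0,K,\omega)$ such that, for every admissible loss and every $m=m(d)$,

$$
\limsup_{d\to\infty}\big[\mathcal E_{\Sigma^*}(Am)-\mathcal E^{\rm oracle}_{\Sigma^*}(m)\big]\le\epsilon .
$$

By comparison, importance weights have exponentially large or infinite variance whenever $\overline{\operatorname{tr}}[(\Sigma-\Sigma^*)^2]$ stays bounded away from zero.

## 6 Analysis of the assumptions

**Equal scale.** Let the label be a coin with success probability $g(|u|)\in[0,1/2]$, where $g$ is Lipschitz. At test scale $s_*=\overline{\operatorname{tr}}\,\Sigma^*$, the classification error tends to $g(\sqrt{s_*})$. Shifts of different scales can therefore be ranked either way.

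**Isotropy.** Let $\Sigma$ have two eigenspaces of proportional dimension, and let a Gaussian linear target depend only on the top one. A test distribution on the bottom eigenspace is hardest in the ridge order, yet has zero excess error. One on the top eigenspace has positive excess error when $m\asymp d$.

**Continuity.** If $\Sigma=I$, all shifts have $\nu=\delta_1$. A coin whose bias depends on $\sqrt d\,(|u|^2-1)$ nevertheless distinguishes them, because this statistic has variance $2\,\overline{\operatorname{tr}}[(\Sigma^*)^2]$. Some dimension-free continuity is therefore needed.

**Optimality.** The theorem cannot hold for all learning rules. TAP (Sec. 7.2) exhibit an under-regularized random feature model that reverses even their order.

The theorem does cover the best predictor that is linear in the training labels, for squared loss and additive Gaussian noise. The error of that predictor equals the Bayes error of the centered Gaussian process with the same second moments as the target.

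## 7 Conclusion

For high-dimensional Gaussian covariates, hardness of a shift has an exact meaning that is common to all isotropic tasks. It is determined by the function $\kappa\mapsto\overline{\operatorname{tr}}[\Sigma^*(\Sigma+\kappa I)^{-1}]$, which involves no labels.

The results concern optimal learning and make no claim about a particular training algorithm. The proofs use Gaussian training inputs with bounded condition number, and they give no explicit rate in $d$. We do not know whether the factor $1+\epsilon$ can be removed at sharp phase transitions.

---

# Appendix

## A Conventions and useful inequalities

All objects are sequences indexed by $d$, and every argument also applies along subsequences. Terms $o(1)$ vanish as $d\to\infty$ with the auxiliary constants fixed.

A sequence of positive semidefinite matrices is *normalized* if its operator norms are bounded and $\overline{\operatorname{tr}}=1$. For $u\sim\mathcal N_S$ and bounded $A,S$, the form $u^\top Au$ has mean $\overline{\operatorname{tr}}(AS)$ and variance $O(1/d)$. The inner product of two independent such vectors has mean zero and variance $O(1/d)$. For normalized $S$, it follows that $|u|\to1$ in probability; also $\mathbb E|u|^4\le3$. Write $\bar u=u/|u|$.

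For a random function $f$ of $y$, put $\|f\|_q^q=\mathbb E\int|f|^q\,d\pi$. The expectation includes any random inputs.

Suppose $u,u'$ are independent of $\theta$, their norms tend to $1$ in probability, and $|u-u'|\le t+o_{\mathbb P}(1)$. Assumption 2(b) gives

$$
\limsup\|p_\theta(\cdot\mid u)-p_\theta(\cdot\mid u')\|_1\le\omega(t).\tag{A.1}
$$

In particular, replacing $u$ by $\bar u$ costs $o(1)$ in $L^1$.

The Cauchy–Schwarz inequality gives

$$
\|f\|_2^4\le\|f\|_1\,\|f\|_3^3.\tag{A.2}
$$

Since $|a-b|^3\le a^3+b^3$ for $a,b\ge0$, unit vectors $w,w'$ therefore satisfy

$$
\|p_\theta(\cdot\mid w)\|_2^4\le2K,\qquad\|p_\theta(\cdot\mid w)-p_\theta(\cdot\mid w')\|_2^4\le4K\,\omega(|w-w'|).\tag{A.3}
$$

**Reduction to bounded losses.** Let $y_M$ be the test label clipped to $[-M,M]$. For any data, the square roots of the minimum mean squared errors for $y$ and $y_M$ differ by at most

$$
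\big(\mathbb E(y-y_M)^2\big)^{1/2}\le2\sqrt K/M.
$$

Both errors are at most $2\sqrt K$. The loss $(a-y_M)^2/(4M^2)$, with rational $a\in[-M,M]$, is bounded. It therefore suffices to prove Thm. 5.3 and the implication $1\Rightarrow2$ of Thm. 5.1 for bounded losses. Losses are bounded below unless stated otherwise.

**General data.** Let $D$ be any random element defined jointly with $\theta$. Test inputs are always independent of $(\theta,D)$. Define

$$
\hat p_D(y\mid u)=\mathbb E[p_\theta(y\mid u)\mid D],\qquad
e_D(u)=\mathbb E\inf_a\int\ell(a,y)\,\hat p_D(y\mid u)\,\pi(dy),
$$

and let $R(D;T)=\mathbb E_{u\sim\mathcal N_T}\,e_D(u)$. Processing $D$ with independent randomness cannot decrease $R$. Also,

$$
|e_D(u)-e_D(u')|\le\omega(|u-u'|)\qquad\text{for }|u|,|u'|\in[1/2,2].\tag{A.4}
$$

For additional data $Z$, let $\Delta_T(Z\mid D)=\|\hat p_{D,Z}(\cdot\mid u)-\hat p_D(\cdot\mid u)\|_1$ with $u\sim\mathcal N_T$. Then

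$$
R(D;T)\le R(D,Z;T)+\Delta_T(Z\mid D)\le R(Z;T)+\Delta_T(Z\mid D).\tag{A.5}
$$

## B A transfer inequality without density ratios

**Lemma B.1.** Let $F$ map the unit sphere of $\mathbb R^d$ into a real Hilbert space, with $\langle F(w),F(w')\rangle=\Gamma(w\cdot w')$ and $\sup_d\Gamma(1)<\infty$. Suppose $\|F(w)-F(w')\|\le\chi(|w-w'|)$, where $\chi$ is independent of $d$ and $\chi(0+)=0$. For a linear contraction $\Pi$, put

$$
N(S)^2=\mathbb E_{u\sim\mathcal N_S}\|\Pi F(\bar u)\|^2 .
$$

If $S,T$ are normalized and $T\preceq LS$ for a constant $L\ge1$, then for every integer $J\ge1$,

$$
N(T)\le L^{J/2}N(S)+\chi_J+o(1),\qquad\chi_J=\chi\big(\sqrt{2/J}\big).
$$

*Proof.* **Step 1: truncation.** By Schoenberg's theorem, a continuous positive definite kernel on the sphere has an expansion $\Gamma=\sum_{j\ge0}a_jG_j$ with $a_j\ge0$ and $\sum_ja_j=\Gamma(1)$. Here $G_j$ is the Gegenbauer polynomial with $G_j(1)=1$. Laplace's formula reads

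$$
G_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\xi\big)^j,
$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Thus $|G_j|\le1$, and for fixed $j$ the leading coefficient of $G_j$ tends to $1$.

For $t=1-1/J$,

$$
\sup_{j>J}|G_j(t)|\le\mathbb E\big(t^2+(1-t^2)\xi^2\big)^{J/2}\to t^J<\tfrac12 .
$$

On the other hand, $\sum_ja_j(1-G_j(t))=\Gamma(1)-\Gamma(t)\le\chi_J^2/2$. Hence, for large $d$,

$$
\sum_{j>J}a_j\le\chi_J^2.\tag{B.1}
$$

**Step 2: tensor representation.** Let $\mathsf P_j$ be the orthogonal projection onto traceless symmetric tensors of order $j$. For a unit vector $w$, the polynomial $v\mapsto\langle\mathsf P_jw^{\otimes j},v^{\otimes j}\rangle$ is harmonic and invariant under rotations fixing $w$. It differs from $(w\cdot v)^j$ by a multiple of $|v|^2$. On the sphere it therefore equals $c_jG_j(w\cdot v)$, where $c_jG_j$ is monic. By Step 1, $c_j\to1$.

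Put $Y_j(w)=\mathsf P_jw^{\otimes j}/\sqrt{c_j}$. Then

$$
\langle Y_j(w),Y_j(w')\rangle=G_j(w\cdot w'),\qquad\|Y_j(w)-w^{\otimes j}\|^2=2-2\sqrt{c_j}\to0 .
$$

The maps $F$ and $\bigoplus_j\sqrt{a_j}\,Y_j$ have the same Gram kernel. So there is a linear contraction $V$ with $F=V\bigoplus_j\sqrt{a_j}\,Y_j$.

**Step 3: Gaussian orthogonality.** For $u\sim\mathcal N_S$, let ${:}u^{\otimes j}{:}$ be the Wick product. The difference ${:}u^{\otimes j}{:}-u^{\otimes j}$ is a fixed linear combination of index permutations of $(S/d)^{\otimes i}\otimes u^{\otimes(j-2i)}$ with $i\ge1$. Since $\|S/d\|_F\to0$ and $|u|\to1$ in every $L^q$,

$$
\mathbb E\big\|Y_j(\bar u)-{:}u^{\otimes j}{:}\big\|^2\to0 .
$$

Define $N_J(S)^2=\mathbb E\big\|\Pi V\bigoplus_{j\le J}\sqrt{a_j}\,{:}u^{\otimes j}{:}\big\|^2$. By (B.1) and the triangle inequality,

$$
|N(S)-N_J(S)|\le\chi_J+o(1).\tag{B.2}
$$

Wick products of different orders are orthogonal. For a symmetric tensor $A$ of order $j$, we have $\mathbb E\langle A,{:}u^{\otimes j}{:}\rangle^2=j!\,d^{-j}\langle A,S^{\otimes j}A\rangle$.

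Let $(\mathbf e_n)$ be an orthonormal basis of the Hilbert space, and let $A_{jn}$ be the symmetrized $j$th component of $V^*\Pi^*\mathbf e_n$. Then

$$
N_J(S)^2=\sum_{j\le J}a_j\,j!\,d^{-j}\sum_n\langle A_{jn},S^{\otimes j}A_{jn}\rangle .
$$

The tensors $A_{jn}$ do not depend on $S$, and every term is nonnegative. Since $T^{\otimes j}\preceq L^jS^{\otimes j}$, we obtain $N_J(T)\le L^{J/2}N_{J'}(S)$ for every $J'\ge J$. Applying (B.2) twice gives

$$
N(T)\le L^{J/2}\big(N(S)+\chi_{J'}\big)+\chi_J+o(1).
$$

This holds for every fixed $J'$, and $\chi_{J'}\to0$ as $J'\to\infty$. ∎

Define

$$
\Psi_L(t)=\inf_{J\ge1}\Big\{L^{J/2}(4Kt)^{1/4}+\big(4K\,\omega(\sqrt{2/J})\big)^{1/4}\Big\}.
$$

This function is nondecreasing, and $\Psi_L(t)\to\Psi_L(0)=0$ as $t\to0$.

**Corollary B.1.** If $S,T$ are normalized and $T\preceq LS$, then for arbitrary data $D,Z$,

$$
\limsup\Delta_T(Z\mid D)\le\Psi_L\big(\limsup\Delta_S(Z\mid D)\big).
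$$

*Proof.* Work in $L^2(\mathbb P\otimes\pi)$, where $\mathbb P$ is the law of $(\theta,D,Z)$. Take $F(w)=p_\theta(\cdot\mid w)$. Isotropy and (A.3) verify the hypotheses of Lem. B.1 with $\chi=(4K\omega)^{1/4}$.

Let $\Pi=\mathbb E[\,\cdot\mid D,Z]-\mathbb E[\,\cdot\mid D]$, acting with $y$ held fixed. This is an orthogonal projection. By (A.1), $\Delta_T\le N(T)+o(1)$. By (A.1), (A.2) and conditional Jensen, $N(S)^4\le4K\Delta_S+o(1)$. Apply Lem. B.1. ∎

## C Stability of the Bayes error

A *scheme* is a pair $\mathsf a=(S,H)$ of positive semidefinite matrices such that $S+H$ is normalized. To sample from it, draw $g\sim\mathcal N(0,I_d)$ and $h\sim\mathcal N_H$ independently. Then draw $y$ from $p_\theta(\cdot\mid S^{1/2}g/\sqrt d+h)$, and reveal only $(g,y)$. Thus $S$ is the visible covariance and $H$ is the hidden covariance.

The density of $y$ given $(\theta,g)$ is

$$
q^{\mathsf a}_\theta(y\mid g)=\mathbb E_h\,p_\theta\big(y\mid S^{1/2}g/\sqrt d+h\big).
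$$

By Jensen's inequality, $\|q^{\mathsf a}\|_3^3\le4K$. Put $\rho(\mathsf a,\mathsf b)=\|q^{\mathsf a}-q^{\mathsf b}\|_1$, using the same $g$ in both terms.

Let $D_m^{\mathsf a}$ denote $m$ samples that are independent given $\theta$, and write $R_m(\mathsf a;T)=R(D_m^{\mathsf a};T)$. For integer $m$, we have $\mathcal E_{\Sigma^*}(m)=R_m((\Sigma,0);\Sigma^*)$.

**Lemma C.1.** Given $\theta$, the samples $D=D_m^{\mathsf a}$ and $Z=D_m^{\mathsf b}$ can be coupled so that

$$
I(\theta;Z\mid D)\le5m\sqrt{K\rho(\mathsf a,\mathsf b)} .
$$

*Proof.* Write $q=q^{\mathsf a}$ and $q'=q^{\mathsf b}$. Let $\tau(\theta,g)=\int(q'-q)_+\,d\pi$ and $\bar\tau=\mathbb E\tau=\rho/2$.

Use the same vectors $g_i$ in both samples. Couple the labels maximally, independently over $i$ given $\theta$ and these vectors. With probability $1-\tau$, set $b_i=0$ and $y_i'=y_i$. Otherwise set $b_i=1$, and draw $y_i$ and $y_i'$ independently from $(q-q')_+/\tau$ and $(q'-q)_+/\tau$.

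The vector $b$ has entropy at most $m$ times the binary entropy of $\bar\tau$, hence at most $2m\sqrt{\bar\tau}$.

Given $(D,b)$, only the labels $y_i'$ with $b_i=1$ remain unknown. Mutual information is bounded by the mean relative entropy to any reference law that does not depend on $\theta$. Using a product of copies of $\pi$,

$$
I(\theta;Z\mid D,b)\le m\,\mathbb E\int(q'-q)_+\log\frac{(q'-q)_+}{\tau}\,d\pi
\le m\Big(\|(q'-q)_+\|_2^2+\mathbb E\,\tau\log\frac1\tau\Big).
$$

The first term in parentheses is at most $\sqrt{4K\bar\tau}$, by (A.2). The second is at most $\sqrt{\bar\tau}$. Adding the entropy of $b$ proves the claim. ∎

**Lemma C.2.** Let $S,T$ be normalized with $T\preceq LS$. Let $D,Z$ be arbitrary data. Let $X_n$ be $n=n(d)$ samples from a scheme $\mathsf c$, independent of $(D,Z)$ given $\theta$. Suppose

$$
\limsup\rho\big(\mathsf c,(S,0)\big)\le\beta,\qquad\limsup\frac{I(\theta;Z\mid D)}{n+1}\le\iota .
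$$

Then

$$
\limsup\big[R(D,X_n;T)-R(Z;T)\big]\le\Psi_L\big(2\beta+\sqrt{2\iota}\big).
$$

*Proof.* Extend $X_n$ by one sample, and let $X_t$ consist of the first $t$ pairs $(g_i,y_i)$. The chain rule and data processing give

$$
\sum_{t=0}^nI(Z;y_{t+1}\mid D,X_t,g_{t+1})=I(Z;X_{n+1}\mid D)\le I(Z;\theta\mid D).
$$

For some deterministic $t\le n$, the corresponding summand is at most $\iota+o(1)$. By Pinsker's inequality, with $g$ held fixed inside the conditional expectations,

$$
\big\|\mathbb E[q_\theta^{\mathsf c}\mid D,X_t,Z]-\mathbb E[q_\theta^{\mathsf c}\mid D,X_t]\big\|_1\le\sqrt{2\iota}+o(1).
$$

Replacing $q^{\mathsf c}$ by $q^{(S,0)}$ costs at most $2\beta+o(1)$. Hence $\Delta_S(Z\mid D,X_t)\le2\beta+\sqrt{2\iota}+o(1)$.

By (A.5),

$$
R(D,X_n;T)\le R(D,X_t;T)\le R(Z;T)+\Delta_T(Z\mid D,X_t).
$$

Cor. B.1 completes the proof. ∎

**Proposition C.1.** Let $S,T$ be normalized with $T\preceq LS$. Suppose that $\limsup\rho(\mathsf a,\mathsf b)\le\beta$ and $\limsup\rho(\mathsf c,(S,0))\le\beta$. For any integers $m=m(d)$ and any $\epsilon>0$,

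$$
R\big(D_m^{\mathsf a},D^{\mathsf c}_{\lfloor\epsilon m\rfloor};T\big)\le R_m(\mathsf b;T)+\Theta_{L,\epsilon}(\beta)+o(1).
$$

The two samples on the left are independent given $\theta$. The function $\Theta_{L,\epsilon}$ depends only on $L,\epsilon,K,\omega$, and $\Theta_{L,\epsilon}(\beta)\to\Theta_{L,\epsilon}(0)=0$ as $\beta\to0$.

*Proof.* Use the coupling of Lem. C.1. Since $\lfloor\epsilon m\rfloor+1>\epsilon m$, Lem. C.2 applies with $\iota=5\sqrt{K\beta}/\epsilon$. ∎

## D Proof of Theorem 5.1

### D.1 Operations on schemes

**Lemma D.1.**

- **(a) Hiding.** A sample from $(S,H)$ can be simulated from a sample from $(S+H,0)$ without knowing $\theta$.
- **(b) Relocation.** If $(S,H)$ and $(S,H')$ are schemes, then $\rho((S,H),(S,H'))\to0$.
- **(c) Rotation.** For orthogonal $O$, $R_m((OSO^\top,\alpha I);OTO^\top)=R_m((S,\alpha I);T)$.
- **(d) Concentration.** Let $(P_j)$ be a fixed number of orthogonal projections summing to $I$, with $S$ acting as a scalar on the range of each. Let $T,T'$ be normalized, and let $\zeta=\limsup\sum_j|\overline{\operatorname{tr}}[P_j(T-T')]|$. Then

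$$
\limsup\big|R_m((S,\alpha I);T)-R_m((S,\alpha I);T')\big|\le\omega(\sqrt\zeta).
$$

*Proof.* (a) The observed input $z\sim\mathcal N_{S+H}$ has the law of $S^{1/2}g'/\sqrt d+h$. Draw $g'$ from its conditional law given $z$, and output $(g',y)$.

(b) Let $u\sim\mathcal N_S$ and $F(w)=p_\theta(\cdot\mid w)$, with kernel $\Gamma$. By (A.1), it suffices to show that

$$
\mathbb E_u\big\|\mathbb E_hF(\overline{u+h})-\mathbb E_{h'}F(\overline{u+h'})\big\|^2\to0,
$$

where $h\sim\mathcal N_H$ and $h'\sim\mathcal N_{H'}$. Expanding the square gives $\mathbb E[\Gamma(t_1)-2\Gamma(t_2)+\Gamma(t_3)]$.

Each $t_i$ is the cosine between two vectors with the same visible part $u$ and independent hidden parts. Both norms tend to $1$, so $t_i-\overline{\operatorname{tr}}\,S\to0$ in probability. By (A.3), the functions $\Gamma$ are uniformly bounded and equicontinuous on $[-1,1]$. The expression therefore tends to zero.

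(c) Apply $O$ to every $g_i$, every hidden vector and the test input. By isotropy, the conditional law of all the labels is unchanged.

(d) The argument for (c) shows that $e_D(Ou)=e_D(u)$ whenever $O$ preserves the range of each $P_j$. Given $u\sim\mathcal N_T$ and $u'\sim\mathcal N_{T'}$, choose such an $O$ that aligns $P_ju$ with $P_ju'$ for every $j$. Then

$$
|Ou-u'|^2=\sum_j\big(|P_ju|-|P_ju'|\big)^2\le\sum_j\big||P_ju|^2-|P_ju'|^2\big|\le\zeta+o_{\mathbb P}(1).
$$

Now use (A.4). ∎

### D.2 A matrix form of the ridge order

We use the finite-dimensional case of a theorem of Ameur (2003). See Ameur (2014, Thm. 2.1 and Lem. 1.1), and §2.6 there for real scalars.

**Theorem (Ameur).** Let $A,A'$ be positive definite $k\times k$ matrices, and let $v,v'\in\mathbb R^k$ satisfy

$$
v'^\top A'(A'+\kappa I)^{-1}v'\le v^\top A(A+\kappa I)^{-1}v\qquad\text{for all }\kappa>0.
$$

Then there is a real matrix $M$ with $Mv=v'$, $\ M^\top M\preceq I$, and $M^\top A'M\preceq A$.

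**Lemma D.2.** Let $\Lambda$ be a positive definite $k\times k$ matrix and let $\eta>0$. Suppose unit vectors $v_1,v_2$ satisfy

$$
v_1^\top\big((1+\eta)\Lambda+\kappa I\big)^{-1}v_1\le v_2^\top(\Lambda+\kappa I)^{-1}v_2\qquad\text{for all }\kappa>0.
$$

Put $B=(1+1/\eta)\|\Lambda\|$. There is an orthogonal $2k\times2k$ matrix $U$ such that

$$
U(v_2,0)=(v_1,0),\qquad U(\Lambda\oplus0)U^\top\preceq(1+\eta)^2\Lambda\oplus BI_k .
$$

*Proof.* We have $A(A+\kappa I)^{-1}=I-\kappa(A+\kappa I)^{-1}$, and both vectors have unit norm. Ameur's theorem therefore gives a contraction $M$ with $Mv_1=v_2$ and $M^\top\Lambda M\preceq(1+\eta)\Lambda$.

Since $\langle M^\top v_2,v_1\rangle=1$ and $|M^\top v_2|\le1$, we have $M^\top v_2=v_1$. Hence $(I-MM^\top)v_2=0$.

The map $z\mapsto\big(M^\top z,(I-MM^\top)^{1/2}z\big)$ is an isometry from $\mathbb R^k$ into $\mathbb R^{2k}$. Complete its columns to an orthogonal matrix $U$. Then $U(v_2,0)=(v_1,0)$. The quadratic form of $U(\Lambda\oplus0)U^\top$ at $(z,z')$ is

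$$
\big|\Lambda^{1/2}\big(Mz+(I-MM^\top)^{1/2}z'\big)\big|^2\le(1+\eta)\,z^\top M^\top\Lambda Mz+B|z'|^2\le(1+\eta)^2z^\top\Lambda z+B|z'|^2 .\qquad∎
$$

### D.3 The auxiliary covariances

Assume $\mu_1\le_{\rm r}\mu_2$. Fix $\epsilon>0$ and $\eta\in(0,1/12)$.

**Rounding the spectrum.** Cover $[C_0^{-1},C_0]$ by finitely many consecutive intervals $I_j=[x_j,(1+\eta)x_j)$ whose endpoints are not atoms of $\mu_{\rm train}$. Let $P_j$ be the spectral projection of $\Sigma$ for $I_j$. The matrix $\Sigma_0=\sum_jx_jP_j$ satisfies $\Sigma_0\preceq\Sigma\preceq(1+\eta)\Sigma_0$. Moreover,

$$
\overline{\operatorname{tr}}\,P_j\to\mu_{\rm train}(I_j),\qquad\overline{\operatorname{tr}}(P_j\Sigma_i^*)\to\nu_i(I_j).
$$

Number the intervals so that $I_1,\dots,I_k$ are those of positive $\mu_{\rm train}$-mass. They carry all the mass of $\nu_1$ and $\nu_2$.

Put $\Lambda=\operatorname{diag}(x_1,\dots,x_k)$ and $v_i=\big(\sqrt{\nu_i(I_j)}\big)_{j\le k}$. The $v_i$ are unit vectors, and

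$$
v_1^\top\big((1+\eta)\Lambda+\kappa I\big)^{-1}v_1\le\int\frac{d\nu_1}{\lambda+\kappa}\le\int\frac{d\nu_2}{\lambda+\kappa}\le v_2^\top(\Lambda+\kappa I)^{-1}v_2 .
$$

Let $U$ and $B$ be given by Lem. D.2.

**The thin block.** Choose $\delta>0$ such that

$$
2\delta<\min_{j\le k}\mu_{\rm train}(I_j),\qquad k\delta(B+C_0)\le\eta,
$$

and let $b=\lfloor\delta d\rfloor$. For large $d$, select $2b$ orthonormal eigenvectors of $\Sigma$ in the range of each $P_j$ with $j\le k$. Call half of them *primary* and half *auxiliary*.

Identify their span $\mathcal B$ with $\mathbb R^{2k}\otimes\mathbb R^b$, listing the $k$ primary groups first. Let $Q$ be the projection onto the auxiliary vectors. Define

$$
S_2=c\,\Sigma_0(I-Q),\qquad S_1=(1+\eta)^2S_2+cBQ,\qquad\alpha=1-\overline{\operatorname{tr}}\,S_2,
$$

where $c$ is chosen so that $\overline{\operatorname{tr}}\,S_1=1$.

Let $O$ equal $U\otimes I_b$ on $\mathcal B$ and the identity on $\mathcal B^\perp$. With $\tilde v_i=(v_i,0)$, let $T_i$ equal $(d/b)\,\tilde v_i\tilde v_i^\top\otimes I_b$ on $\mathcal B$ and zero on $\mathcal B^\perp$. Each $T_i$ is normalized, since $\delta$ is fixed.

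On $\mathcal B$ we have

$$
S_2=c(\Lambda\oplus0)\otimes I_b,\qquad S_1=c\big((1+\eta)^2\Lambda\oplus BI_k\big)\otimes I_b .
$$

On $\mathcal B^\perp$ we have $S_1=(1+\eta)^2S_2$. Lem. D.2 therefore gives

$$
OT_2O^\top=T_1,\qquad H:=S_1-OS_2O^\top\succeq0,\qquad\overline{\operatorname{tr}}\,H=\alpha.\tag{D.1}
$$

**Size of the perturbation.** By the choice of $\delta$,

$$
\overline{\operatorname{tr}}\,|S_2/c-\Sigma|\le2\eta,\qquad\overline{\operatorname{tr}}\,|S_1/c-\Sigma|\le6\eta .
$$

Thus $|1/c-1|\le6\eta$. It follows that $\alpha$ and $\overline{\operatorname{tr}}\,|S_i-\Sigma|$ are at most absolute multiples of $\eta$.

Each $S_i$ commutes with $\Sigma$, so $\overline{\operatorname{tr}}[(S_i^{1/2}-\Sigma^{1/2})^2]\le\overline{\operatorname{tr}}\,|S_i-\Sigma|$. By (A.1) and Jensen's inequality, for an absolute constant $C$,

$$
\limsup\rho\big((S_1,0),(\Sigma,0)\big)\le\beta,\qquad
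\limsup\rho\big((S_2,\alpha I),(\Sigma,0)\big)\le\beta,\qquad
\beta:=\omega(C\sqrt\eta).\tag{D.2}
$$

Both $S_1$ and $S_2$ act as scalars on the ranges of $Q$ and of the projections $P_j(I-Q)$. We have $\overline{\operatorname{tr}}[P_j(I-Q)T_i]=\nu_i(I_j)$ and $QT_i=0$. For this family of projections, Lem. D.1(d) therefore applies to the pair $(T_i,\Sigma_i^*)$ with

$$
\zeta\le2\limsup\overline{\operatorname{tr}}(Q\Sigma_i^*)\le2C_0k\delta\le2\eta.\tag{D.3}
$$

### D.4 Sufficiency

Put $m_0=\lfloor m\rfloor$ and $m_{i+1}=m_i+\lfloor\epsilon m_i\rfloor$. Write $\Theta=\Theta_{C_0^2,\epsilon}(\beta)$, and note that $\Sigma_i^*\preceq C_0^2\Sigma$. We claim that, up to $o(1)$ in each line,

$$
\begin{aligned}
R_{m_3}((\Sigma,0);\Sigma_1^*)&\le R_{m_2}((S_1,0);\Sigma_1^*)+\Theta,&&\text{(i)}\\
R_{m_2}((S_1,0);\Sigma_1^*)&\le R_{m_2}((S_1,0);T_1)+\omega(\sqrt{2\eta}),&&\text{(ii)}\\
R_{m_2}((S_1,0);T_1)&\le R_{m_1}((S_2,\alpha I);T_2),&&\text{(iii)}\\
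R_{m_1}((S_2,\alpha I);T_2)&\le R_{m_1}((S_2,\alpha I);\Sigma_2^*)+\omega(\sqrt{2\eta}),&&\text{(iv)}\\
R_{m_1}((S_2,\alpha I);\Sigma_2^*)&\le R_{m_0}((\Sigma,0);\Sigma_2^*)+\Theta.&&\text{(v)}
\end{aligned}
$$

Lines (i) and (v) follow from Prop. C.1 and (D.2), with $S=\Sigma$ and $L=C_0^2$. For (i), take $\mathsf a=\mathsf c=(\Sigma,0)$ and $\mathsf b=(S_1,0)$. For (v), take $\mathsf a=\mathsf c=(S_2,\alpha I)$ and $\mathsf b=(\Sigma,0)$. Lines (ii) and (iv) follow from Lem. D.1(d) and (D.3).

For (iii), take

$$
\mathsf a=(OS_2O^\top,H),\qquad\mathsf b=(OS_2O^\top,\alpha I),\qquad\mathsf c=(S_1,0).
$$

By (D.1) and Lem. D.1(a), we can convert $m_1$ of the $m_2$ samples from $\mathsf c$ into samples from $\mathsf a$, and keep the rest. By Lem. D.1(b), $\rho(\mathsf a,\mathsf b)\to0$.

The matrices $S_1$ are bounded below, so $T_1\preceq L'S_1$ for some $L'$ independent of $d$. Prop. C.1 applies with $S=S_1$ and distance bound zero. Hence

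$$
R_{m_2}(\mathsf c;T_1)\le R\big(D^{\mathsf a}_{m_1},D^{\mathsf c}_{\lfloor\epsilon m_1\rfloor};T_1\big)\le R_{m_1}(\mathsf b;T_1)+o(1).
$$

By Lem. D.1(c) and (D.1), $R_{m_1}(\mathsf b;T_1)=R_{m_1}((S_2,\alpha I);T_2)$. This proves (iii). The constant $L'$ depends on $\eta$ and $\delta$, but it contributes no error because $\Theta_{L',\epsilon}(0)=0$.

Adding the five lines and using $m_3\le(1+\epsilon)^3m$ gives

$$
\limsup\Big[\mathcal E_{\Sigma_1^*}\big((1+\epsilon)^3m\big)-\mathcal E_{\Sigma_2^*}(m)\Big]\le2\,\Theta_{C_0^2,\epsilon}\big(\omega(C\sqrt\eta)\big)+2\,\omega(\sqrt{2\eta}).
$$

The left side does not depend on $\eta$, and the right side tends to zero with $\eta$. Since $\epsilon$ was arbitrary, statement 2 follows.

### D.5 Necessity

Fix $\kappa>0$. The linear task with $\sigma_\varepsilon=1$ satisfies Assumption 2, and its squared loss is admissible. Choose $\phi$ corresponding to $\kappa$ in Prop. 3.1, and take $m=d/\phi$. Statement 2 gives

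$$
\int\frac{\kappa_\epsilon}{\lambda+\kappa_\epsilon}\,d\nu_1\le\int\frac{\kappa}{\lambda+\kappa}\,d\nu_2,
$$

where $\kappa_\epsilon$ corresponds to $\phi/(1+\epsilon)$. As $\epsilon\to0$ we have $\kappa_\epsilon\to\kappa$. Hence $\mu_1\le_{\rm r}\mu_2$.

By the clipping argument of App. A, statement 2 for bounded losses alone also yields this conclusion. ∎

## E Proofs of the remaining results

**Proof of Corollary 5.1.** Suppose the first assertion fails for some $\epsilon$. Then there are counterexamples with $d\to\infty$ and $\gamma\to0$. Their empirical joint spectral distributions have a common compact support, so they converge along a subsequence. The limits satisfy $\mu_1\le_{\rm r}\mu_2$, which contradicts Thm. 5.1.

For the second assertion, apply the first with $\epsilon'=\epsilon^2/2$. On the exceptional set,

$$
\mathcal E_{\Sigma_1^*}(m)-\mathcal E_{\Sigma_1^*}\big((1+\epsilon')m\big)>\epsilon-\epsilon'\ge\epsilon/2 .
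$$

The function $\mathcal E_{\Sigma_1^*}$ is nonincreasing with values in $[0,1]$. So the left side is nonnegative for all $m$, and its integral against $dm/m$ is at most $\log(1+\epsilon')\le\epsilon'$. The exceptional set therefore has measure at most $2\epsilon'/\epsilon=\epsilon$. ∎

**Proof of Corollary 5.2.** Let $P_j$ be the eigenprojections of $\Sigma$, and put

$$
\Sigma_i^*=\sum_j\frac{|P_jw_i|^2}{\overline{\operatorname{tr}}\,P_j}\,P_j .
$$

These matrices are normalized, and $\overline{\operatorname{tr}}[\Sigma_i^*(\Sigma+\kappa I)^{-1}]=w_i^\top(\Sigma+\kappa I)^{-1}w_i$. The proof of Lem. D.1(d), with $u'=w_i$, shows that $e_m(w_i)-\mathcal E_{\Sigma_i^*}(m)\to0$ for any sequence $m$. Apply Cor. 5.1, with $C_0$ replaced by $\max(C_0,1/c)$ and with arbitrarily small tolerance. ∎

**Proof of Theorem 5.2.** Let $f(u)=\int y\,p_\theta(y\mid u)\,\pi(dy)$. Write $p,p'$ for the label densities at inputs $u,u'$, which may be random. Two applications of Cauchy–Schwarz give

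$$
\mathbb E|f(u)-f(u')|^2\le2\,\|p-p'\|_1^{1/2}\Big(\mathbb E\int y^4(p+p')\,d\pi\Big)^{1/2}.
$$

Thus $F=f$ satisfies the hypotheses of Lem. B.1 with $\chi=2(K\omega)^{1/4}$. Also $\mathbb E|f(u)-f(\bar u)|^2\to0$ under both test distributions.

Take nested training sets of sizes $m$ and $m'$, and let $\Pi$ be the difference of the two conditional expectations. By the Pythagorean identity, for $T\in\{\Sigma,\Sigma^*\}$,

$$
\mathcal E_T(m)-\mathcal E_T(m')=\mathbb E_{u\sim\mathcal N_T}\|\Pi f(u)\|^2=N(T)^2+o(1).
$$

Lem. B.1 with $L=C_0^2$ gives the claim, with

$$
\Xi(t)=\inf_{J\ge1}\big(C_0^J\sqrt t+\chi_J\big)^2 .
$$

If $\Sigma^*\succeq C_0^{-1}I$, then $\Sigma\preceq C_0^2\Sigma^*$, so the lemma also applies in the other direction. ∎

**Proof of Theorem 5.3.** Let $Z$ consist of $\lfloor m\rfloor$ samples from $(\Sigma^*,0)$. Using $\pi$ as the reference law for each label, with $u\sim\mathcal N_{\Sigma^*}$,

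$$
I(\theta;Z)\le m\,\mathbb E\int p_\theta\log p_\theta\,d\pi\le m\,\|p_\theta(\cdot\mid u)\|_2^2\le2\sqrt K\,m .
$$

Apply Lem. C.2 with empty $D$, $\ \mathsf c=(\Sigma,0)$, $\ S=\Sigma$, $\ T=\Sigma^*$ and $n=\lfloor Am\rfloor$. The limiting difference of errors is at most $\Psi_{C_0^2}(2K^{1/4}A^{-1/2})$, which tends to zero as $A\to\infty$. ∎
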